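\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\F}{\mathrm{F}}

\begin{document}

\title{A Short Proof of the Gaussian Limit for Sparse Test Matrices in Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized low-rank approximation becomes cheaper when its Gaussian test matrix is replaced by a sparse one. Jiang, Fu and Xu justify this replacement by a limit theorem: an orthogonal matrix with small entries, multiplied by a standardized Bernoulli matrix, converges in distribution to a standard Gaussian matrix, and each entry converges at the Berry--Esseen rate. Their proof quotes the Lyapunov and Berry--Esseen theorems. We give a short proof, with an explicit constant, that uses neither. It follows Stein's method, but the usual induction or concentration inequality is replaced by the exchange of two identically distributed random variables. One further coupling covers the sparse sign and sparse Gaussian matrices, and in fact proves the general Berry--Esseen theorem. As a supplement, we obtain the Gaussian error bounds of Jiang, Fu and Xu without the Marchenko--Pastur law.
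\end{abstract}

\section{Introduction}\label{sec1}

A standard way to compute a low-rank approximation of a matrix $\mathbf{A}$ is to draw a random test matrix $\mathbf{\Omega}$ and project $\mathbf{A}$ onto the range of $\mathbf{A\Omega}$ \cite{HMT}. Gaussian test matrices are the easiest to analyze, because multiplication by the right singular matrix of $\mathbf{A}$ preserves their distribution. Sparse test matrices are faster to apply but lose this invariance. The main theorem of Jiang, Fu and Xu \cite[Theorem 1]{JFX}, on which their accelerated algorithms rest, recovers it in the limit. If $\mathbf{\Omega}$ is a standardized Bernoulli matrix and $\mathbf{U}=(u_{ij})$ is orthogonal with uniformly small entries, then $\mathbf{U\Omega}$ is asymptotically standard Gaussian. Moreover, its $(i,j)$ entry is within Kolmogorov distance $O(\sum_k|u_{ik}|^3)$ of the normal law.

The proof in \cite{JFX} combines the Lyapunov central limit theorem, a covariance calculation and the Berry--Esseen theorem. The difficulty lies in the last citation, since the asserted rate is an instance of that theorem. A self-contained proof should therefore be compared with the known proofs of the Berry--Esseen bound. The Fourier proof needs a smoothing inequality and estimates of characteristic functions. The proof of Bolthausen \cite{Bolthausen} needs a smoothed indicator, increment estimates for the solution of Stein's equation and an induction on the number of summands. Both were recently presented in full in \cite{Vershynin}.

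Closest to our argument is the proof in \cite[Section 2.3]{Chen}; see also \cite[Chapter 3]{CGS}. It uses Stein's equation \cite{Stein} and the zero-bias coupling of Goldstein and Reinert \cite{GR}, together with increment estimates and a separate concentration inequality for the sums with one term removed. Goldstein \cite{Goldstein05} treated couplings that move the sum by at most a constant, and in that case no such inequality is needed. Here, however, this gives only $O(\max_k|u_{ik}|)$. For a row with one entry $n^{-1/6}$ and all others of order $n^{-1/2}$, that is $O(n^{-1/6})$ instead of the required $O(n^{-1/2})$.

Our main observation is that the coupling need not be bounded by a constant. A random bound that is \emph{independent of the sum} is enough. First, we prove this by exchanging the bound with an independent copy of itself, in the single display \eqref{eq:swap}. Bernoulli sums have an evident bound of this kind, and the whole of \cite[Theorem 1]{JFX} follows. The proof has no smoothing, truncation, induction or Taylor expansion, and the only outside result it uses is the Cram\'er--Wold device. Second, we show that every sum of independent variables with finite variances has such a bound. The exchange and this general coupling are the steps that we believe to be new. Third, as a supplement, we give an elementary route to the Gaussian error bounds of \cite[Theorem 2]{JFX}.

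Section \ref{sec2} collects the definitions. The main theorem is proved in subsection \ref{sec3.1} and extended to other matrices in subsection \ref{sec3.2}. Section \ref{sec4} treats the error bounds, and section \ref{sec5} concludes.

\subsection{Notation}
All matrices are real. We write $\|\cdot\|$ and $\|\cdot\|_\F$ for the spectral and Frobenius norms, $\langle\mathbf{S},\mathbf{T}\rangle=\operatorname{tr}(\mathbf{S}^\top\mathbf{T})$ for the inner product, $\dagger$ for the pseudo-inverse and $\mathbb{I}(\cdot)$ for an indicator. The variable $Z$ is standard normal, with distribution function $\Phi$. The Kolmogorov distance is $\dK(X,Y)=\sup_x|\PP(X\le x)-\PP(Y\le x)|$.

\section{Technical preliminaries}\label{sec2}

\subsection{Overview of the test matrices}

\begin{definition}[Test matrices \cite{JFX}]
Let $p\in(0,1)$. Let $b$ be a Bernoulli variable with parameter $p$ and $\epsilon$ a uniform sign, with $b,\epsilon,Z$ independent. A matrix with i.i.d.\ entries is a standardized Bernoulli, sparse sign or sparse Gaussian matrix with parameter $p$ if its entries are distributed, respectively, as
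\[
\frac{b-p}{\sqrt{p(1-p)}},\qquad \frac{b\epsilon}{\sqrt p},\qquad \frac{bZ}{\sqrt p}.
\]
\end{definition}

The size of $\mathbf{U\Omega}$ grows with $n$. As in \cite{JFX}, its convergence to a standard Gaussian matrix means that its entries are asymptotically normal and independent. Precisely, for each fixed $d$, the vector of entries in any $d$ distinct positions converges in distribution to $N(\mathbf{0},\mathbf{I}_d)$. We allow the positions and the number of columns to depend on $n$. By the Cram\'er--Wold device \cite[Theorem 29.4]{Billingsley}, random vectors in $\mathbb{R}^d$ have this limit if their inner products with each fixed unit vector converge in distribution to $Z$.

\subsection{Overview of zero biasing}

\begin{definition}[Zero-biased variable \cite{GR}]
Let $W$ have mean $0$ and variance $1$. A random variable $W^*$ is zero-biased for $W$ if
\begin{equation}\label{eq:zb}
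\E\,Wf(W)=\E\,g(W^*)
\end{equation}
for every bounded Borel function $g$ and every primitive $f(w)=c+\int_0^w g(t)\,\mathrm{d}t$.
\end{definition}

We construct $W^*$ explicitly wherever it is needed. The indicator of $[s,t]$ has a primitive with $|f|\le(t-s)/2$, and $\E|W|\le1$. So \eqref{eq:zb} gives the known bound (cf.\ \cite{EJ})
\begin{equation}\label{eq:density}
\PP(s\le W^*\le t)\le (t-s)/2 .
\end{equation}

\section{Gaussian approximation of sparse test matrices}\label{sec3}

\subsection{Theoretical analysis for the standardized Bernoulli matrix}\label{sec3.1}

The following lemma takes the place of both limit theorems quoted in \cite{JFX}. Its first inequality is the Kolmogorov counterpart of the $L^1$ bound in \cite{Goldstein07} and rests on familiar properties of Stein's equation, which we prove. Its second inequality is the new step.

\begin{lemma}[Coupling with an independent bound]\label{lem:main}
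Let $W$ have mean $0$ and variance $1$, and let $W^*$ be zero-biased for $W$. If $|W-W^*|\le D$ for a random variable $D$ independent of $W$, then
\[
\dK(W,Z)\le 2\,\dK(W,W^*)\le 6\,\E\min\{D,1\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:main}]
We begin with the second inequality. Let $D'$ be a copy of $D$ independent of $(W,W^*,D)$. Then $W,D,D'$ are independent, so $(W,D,D')$ and $(W,D',D)$ have the same law. This symmetry gives the second line of
\begin{equation}\label{eq:swap}
\begin{aligned}
\PP(W\le x<W^*)&\le\PP\bigl(x-\max\{D,D'\}\le W\le x\bigr)\\
&\le2\,\PP\bigl(x-D'\le W\le x,\ D\le D'\bigr)\\
&\le2\,\PP\bigl(x-2D'\le W^*\le x+D'\bigr)\le\E\min\{3D',2\}.
\end{aligned}
\end{equation}
The last step is \eqref{eq:density}, applied conditionally on $D'$. Reflecting the intervals about $x$ gives the same bound for $\PP(W^*\le x<W)$. The difference of these two probabilities is $\PP(W\le x)-\PP(W^*\le x)$, so $\dK(W,W^*)\le3\,\E\min\{D,1\}$.

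For the first inequality, put
\[
R(w)=\int_0^\infty e^{wt-t^2/2}\,\mathrm{d}t=\sqrt{2\pi}\,e^{w^2/2}\,\Phi(w).
\]
The first expression shows that $R'$ is positive and increasing, and the second shows that $R'=wR+1$. Fix $x$. Define $f(w)=(1-\Phi(x))R(w)$ for $w\le x$ and $f(w)=\Phi(x)R(-w)$ for $w\ge x$; the two formulas agree at $x$. The left derivative $g$ of $f$ satisfies Stein's equation
\begin{equation}\label{eq:stein}
g(w)-wf(w)=\mathbb{I}(w\le x)-\Phi(x).
\end{equation}
Thus $g$ is positive and increasing on $(-\infty,x]$, drops by $1$ at $x$, and is negative and increasing on $(x,\infty)$. Its two increasing pieces together rise by at most $g(x)-g(x+)=1$, so its total variation is at most $2$. By \eqref{eq:stein}, \eqref{eq:zb} and Fubini's theorem,
\[
\PP(W\le x)-\Phi(x)=\E g(W)-\E g(W^*)=\int\bigl(\PP(W>y)-\PP(W^*>y)\bigr)\,\mathrm{d}g(y).
\]
The integral is at most $2\,\dK(W,W^*)$ in absolute value.
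\end{proof}

We can now prove the main theorem. A single estimate for linear combinations of the entries gives both of its assertions.

\begin{theorem}[{\cite[Theorem 1]{JFX}}, with an explicit constant]\label{thm:main}
Let $\mathbf{\Omega}\in\mathbb{R}^{n\times l}$ be a standardized Bernoulli matrix with parameter $p\in(0,1)$, and let $\mathbf{U}=(u_{ij})\in\mathbb{R}^{n\times n}$ be orthogonal. For all $i$ and $j$,
\begin{equation}\label{eq:rate}
\sup_x\bigl|\PP((\mathbf{U\Omega})_{ij}\le x)-\Phi(x)\bigr|\le\frac{6}{\sqrt{p(1-p)}}\sum_{k=1}^n|u_{ik}|^3 .
\end{equation}
If in addition
\begin{equation}\label{eq:cond}
\max_{i,j}|u_{ij}|\le\varepsilon_n,\qquad\varepsilon_n\to0,
\end{equation}
then $\mathbf{U\Omega}$ converges in distribution to a standard Gaussian matrix as $n\to\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathbf{T}\in\mathbb{R}^{n\times l}$ satisfy $\|\mathbf{T}\|_\F=1$. List the entries of $\mathbf{U}^\top\mathbf{T}$ as $a_1,\dots,a_{nl}$ and the corresponding entries of $\mathbf{\Omega}$ as $\omega_1,\dots,\omega_{nl}$. Then
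\[
W:=\langle\mathbf{T},\mathbf{U\Omega}\rangle=\sum_ka_k\omega_k,\qquad\sum_ka_k^2=1 .
\]
The two values $\omega_-<\omega_+$ of $\omega_k$ differ by $\Delta=1/\sqrt{p(1-p)}$, and
\[
\E\,\omega_kf(\omega_k)=\frac{f(\omega_+)-f(\omega_-)}{\Delta}.
\]
Hence a uniform variable $\omega_k^*$ on $[\omega_-,\omega_+]$ is zero-biased for $\omega_k$. Take these variables independent of $\mathbf{\Omega}$. Following \cite{GR}, choose an index $\kappa$, independent of everything else, with $\PP(\kappa=k)=a_k^2$, and set $W^*=W+a_\kappa(\omega_\kappa^*-\omega_\kappa)$. For $f$ and $g$ as in \eqref{eq:zb}, conditioning the $k$th term on $W-a_k\omega_k$ gives
\begin{equation}\label{eq:sum}
\E\,Wf(W)=\sum_ka_k\,\E\,\omega_kf(W)=\sum_ka_k^2\,\E\,g(W-a_k\omega_k+a_k\omega_k^*)=\E\,g(W^*).
\end{equation}
So $W^*$ is zero-biased for $W$. Moreover $|W-W^*|\le D:=\Delta|a_\kappa|$, and $D$ is independent of $W$ because $\kappa$ is. Lemma \ref{lem:main} yields
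\begin{equation}\label{eq:linear}
\dK(W,Z)\le6\,\E D=6\Delta\sum_k|a_k|^3\le6\Delta\max_k|a_k| .
\end{equation}

If the only nonzero entry of $\mathbf{T}$ is a $1$ in position $(i,j)$, the first inequality in \eqref{eq:linear} is \eqref{eq:rate}. If $\mathbf{T}$ has at most $d$ nonzero entries, then $\max_k|a_k|\le\sqrt d\,\varepsilon_n$ by \eqref{eq:cond} and the Cauchy--Schwarz inequality. Therefore $\dK(W,Z)\to0$, and the Cram\'er--Wold device gives the joint convergence.
\end{proof}

\begin{remark}
In \cite{JFX}, asymptotic independence is inferred from vanishing covariances. That inference requires the limit to be jointly normal, which \eqref{eq:linear} supplies. The estimate also shows that a normalized combination of $d$ entries is asymptotically normal when $d$ and $p$ vary with $n$, provided that $d\varepsilon_n^2=o(p(1-p))$. Some restriction on $d$ is necessary, since one normalized combination of $n$ entries of $\mathbf{U\Omega}$ is the two-valued variable $\mathbf{\Omega}_{11}$.
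\end{remark}

\subsection{Gaussian approximation of other sparse matrices}\label{sec3.2}

The Bernoulli law was used only to couple $\omega_k$ with $\omega_k^*$ within a distance independent of $\omega_k$. Every standardized law admits such a coupling, so the same proof gives the general Berry--Esseen theorem.

\begin{proposition}\label{prop:general}
Let $\omega_1,\dots,\omega_N$ be independent with mean $0$ and variance $1$, and let $W=\sum_ka_k\omega_k$ with $\sum_ka_k^2=1$. Then
\[
\dK(W,Z)\le16\sum_k|a_k|^3\,\E|\omega_k|^3 .
\]
If the $\omega_k$ have a fixed common law, then $\dK(W,Z)\to0$ as $\max_k|a_k|\to0$, even if the third moment is infinite.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Fix $k$, write $\omega=\omega_k$, and put
\[
\rho(t)=\E\bigl(|\omega|\,\mathbb{I}(t\text{ lies between $0$ and }\omega)\bigr).
\]
By Fubini's theorem, $\int\rho=1$, $\int|t|\rho(t)\,\mathrm{d}t=\frac12\E|\omega|^3$ and $\int g\rho=\E\,\omega(f(\omega)-f(0))=\E\,\omega f(\omega)$. So any variable with density $\rho$ is zero-biased for $\omega$.

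On the event $|\omega|>2$, choose $\omega^*$ uniformly between $\omega-1/\omega$ and $\omega$. Its conditional density equals $|\omega|$ on an interval lying between $0$ and $\omega$. This event therefore contributes a sub-probability density $\rho_1\le\rho$, of mass $\PP(|\omega|>2)\le1/4$. On the event $|\omega|\le2$, set $\omega^*=Y$, where $Y$ is independent of $\omega$ and has density $(\rho-\rho_1)/\PP(|\omega|\le2)\le\frac43\rho$. Then $\omega^*$ has density $\rho$, and
\[
|\omega-\omega^*|\le2+|Y|,\qquad \E(2+|Y|)\le2+\tfrac23\E|\omega|^3\le\tfrac83\E|\omega|^3 .
\]

Construct the triples $(\omega_k,\omega_k^*,Y_k)$ independently, and define $\kappa$ and $W^*$ as before. Identity \eqref{eq:sum} is unchanged, and $D=|a_\kappa|(2+|Y_\kappa|)$ is independent of $W$. Lemma \ref{lem:main} gives the first claim. For a common law it gives $\dK(W,Z)\le6\,\E\min\{(2+|Y_1|)\max_k|a_k|,\,1\}$, which tends to $0$ by dominated convergence.
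\end{proof}

\begin{remark}
Using Proposition \ref{prop:general} in place of \eqref{eq:linear}, the convergence in Theorem \ref{thm:main} holds for i.i.d.\ entries of any fixed law with mean $0$ and variance $1$. This proves \cite[Propositions 1 and 2, Remark 3]{JFX}. The sparse sign and sparse Gaussian entries have third absolute moments $1/\sqrt p$ and $\sqrt{8/(\pi p)}$, so \eqref{eq:rate} holds for them with the constants $16/\sqrt p$ and $26/\sqrt p$.
\end{remark}

\section{Error analysis}\label{sec4}

This section is independent of section \ref{sec3}. For Gaussian test matrices, \cite[Theorem 2]{JFX} sharpens the error bounds of \cite{HMT} asymptotically. Its one ingredient beyond \cite{HMT} is an estimate of a Gaussian pseudo-inverse, derived from the Marchenko--Pastur law and a contour integral. That law alone controls neither the smallest singular value nor expectations of inverse norms. We keep the framework of \cite{HMT} and replace this ingredient by a moment bound.

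We use the bidiagonal model \cite{Silverstein}, which follows from Householder reflections and is also used for inverse moments in \cite[Appendix A]{HMT}. For $k\le l$, the singular values of a $k\times l$ standard Gaussian matrix have the same joint law as those of a $k\times k$ lower bidiagonal matrix $\mathbf{L}$ with independent entries $x_i=\mathbf{L}_{ii}\sim\chi_{l-i+1}$ and $y_i=\mathbf{L}_{i+1,i}\sim\chi_{k-i}$. Write $[X]_q=(\E|X|^q)^{1/q}$.

\begin{lemma}\label{lem:pinv}
Let $\mathbf{G}$ be a $k\times l$ standard Gaussian matrix with $l=k+h$, and let $q<h/2$ be a positive even integer. Then
\[
\bigl[\|\mathbf{G}^\dagger\|_\F\bigr]_q\le\sqrt{\frac{k}{h-q}},\qquad
\bigl[\|\mathbf{G}^\dagger\|\bigr]_q\le\frac{k^{1/q}}{\delta},\quad\text{where }\delta=\sqrt{l-q}-\sqrt{k+q}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pinv}]
We have $\E\chi_d^q=d(d+2)\cdots(d+q-2)$ and, for $d>q$, $\E\chi_d^{-q}=1/((d-2)(d-4)\cdots(d-q))$. Hence $[\chi_d]_q\le\sqrt{d+q}$ and $[1/\chi_d]_q\le1/\sqrt{d-q}$. Each diagonal entry of $(\mathbf{GG}^\top)^{-1}$ is the inverse squared distance from one row of $\mathbf{G}$ to the span of the others, so it has the law of $\chi_{h+1}^{-2}$. These entries sum to $\|\mathbf{G}^\dagger\|_\F^2$, and the triangle inequality in $L^{q/2}$ gives the first bound.

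The absolute row sums $r_i$ and column sums $c_i$ of $\mathbf{L}^{-1}$ satisfy
\[
r_i=\frac{1+y_{i-1}r_{i-1}}{x_i},\qquad c_i=\frac{1+y_ic_{i+1}}{x_i},
\]
where terms with an index out of range are zero. The three variables in each fraction are independent. Thus $[r_{i-1}]_q\le1/\delta$ implies
\[
[r_i]_q\le\frac{1+\sqrt{k-i+1+q}/\delta}{\sqrt{l-i+1-q}}\le\frac1\delta,
\]
because $\sqrt{l-t-q}-\sqrt{k-t+q}$ increases with $t\in[0,k]$. So $[r_i]_q\le1/\delta$ for all $i$, and downward induction gives the same for $c_i$. Since $\|\mathbf{L}^{-1}\|^2\le\max_ir_i\cdot\max_ic_i$, we get $\E\|\mathbf{L}^{-1}\|^q\le\frac12\sum_i\E(r_i^q+c_i^q)\le k\delta^{-q}$.
\end{proof}

Let $\mathbf{A}\in\mathbb{R}^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$ and right singular matrix $\mathbf{V}_A$. Let $\mathbf{G}$ now be an $n\times l$ standard Gaussian matrix, with $l=k+h\le n$. For an integer $P\ge0$, let $\mathbf{Q}_P$ be an orthonormal basis of the range of $(\mathbf{AA}^\top)^P\mathbf{AG}$, and put $\mathbf{E}_P=(\mathbf{I}-\mathbf{Q}_P\mathbf{Q}_P^\top)\mathbf{A}$. Split $\mathbf{V}_A^\top\mathbf{G}$ into its first $k$ rows $\mathbf{G}_1$ and its remaining rows $\mathbf{G}_2$. These are independent standard Gaussian matrices. Set $\mathbf{\Sigma}_2=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)$ and
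\[
s=2P+1,\qquad\tau_s=\|\mathbf{\Sigma}_2^s\|_\F,\qquad\alpha=\sqrt{\frac kh},\qquad\beta=\frac{\sqrt{k+h}+\sqrt k}{h}=\frac1{\sqrt l-\sqrt k}.
\]
We quote the following from \cite[Theorem 9.1, Propositions 8.6, 10.1 and 10.3]{HMT}. Here $\|\cdot\|_\xi$ is either norm, and $\mathbf{S},\mathbf{T}$ are fixed matrices.
\begin{itemize}
\item[(a)] Almost surely, $\|\mathbf{E}_0\|_\xi^2\le\|\mathbf{\Sigma}_2\|_\xi^2+\|\mathbf{\Sigma}_2\mathbf{G}_2\mathbf{G}_1^\dagger\|_\xi^2$.
\item[(b)] $\|\mathbf{E}_P\|^s\le\|(\mathbf{I}-\mathbf{Q}_P\mathbf{Q}_P^\top)(\mathbf{AA}^\top)^P\mathbf{A}\|$.
\item[(c)] $\E\|\mathbf{SG}_2\mathbf{T}\|_\F^2=\|\mathbf{S}\|_\F^2\|\mathbf{T}\|_\F^2$ and $\E\|\mathbf{SG}_2\mathbf{T}\|\le\|\mathbf{S}\|\|\mathbf{T}\|_\F+\|\mathbf{S}\|_\F\|\mathbf{T}\|$.
\item[(d)] For $u>0$, the variable $\|\mathbf{SG}_2\mathbf{T}\|_\xi$ exceeds its mean by more than $u\|\mathbf{S}\|\|\mathbf{T}\|$ with probability at most $e^{-u^2/2}$.
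\end{itemize}
The bounds in \cite{JFX} are limiting statements. We make this explicit through a factor $\theta\to1$.

\begin{theorem}[Asymptotic error bounds {\cite[Theorem 2]{JFX}}]\label{thm:error}
Let $k\to\infty$ and $k/(k+h)\to\gamma\in(0,1)$. There are numbers $\theta=\theta(k,h)\to1$ such that
\[
\E\|\mathbf{E}_0\|_\F\le\theta\sqrt{1+\alpha^2}\,\tau_1,\qquad
\E\|\mathbf{E}_P\|\le\theta\bigl((1+\alpha)\sigma_{k+1}^s+\beta\tau_s\bigr)^{1/s}.
\]
For each fixed $u>0$ and all large $k$, each of the bounds
\begin{align*}
\|\mathbf{E}_0\|_\F&\le\theta\bigl((1+\alpha)\tau_1+u\beta\sigma_{k+1}\bigr),\\
\|\mathbf{E}_P\|&\le\theta\bigl((1+\alpha+u\beta)\sigma_{k+1}^s+\beta\tau_s\bigr)^{1/s}
\end{align*}
fails with probability at most $e^{-u^2/2}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Let $M=\max\{1,\|\mathbf{G}_1^\dagger\|_\F/\alpha,\|\mathbf{G}_1^\dagger\|/\beta\}$, $q=2\lceil\sqrt k\rceil$ and $\eta=k^{-1/4}$. By Lemma \ref{lem:pinv}, $1\le[M]_q\le3^{1/q}(1+o(1))$, so $\theta:=(1+\eta)^2[M]_q\to1$.

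Suppose first that $P=0$. Conditionally on $\mathbf{G}_1$, facts (a), (c) and (d) give all four assertions with $M$ in place of $\theta$. The expectation bounds follow because $\E M\le\theta$. For the other two, use the conditional assertions with $(1+\eta)u$ in place of $u$. Markov's inequality gives $\PP(M>(1+\eta)[M]_q)\le(1+\eta)^{-q}=o(\eta)$. The failure probability is therefore at most $e^{-(1+\eta)^2u^2/2}+o(\eta)$, which is below $e^{-u^2/2}$ for large $k$.

For $P>0$, apply the case $P=0$ to $(\mathbf{AA}^\top)^P\mathbf{A}$, whose singular values are $\sigma_j^s$. Then use (b), Jensen's inequality and $\theta^{1/s}\le\theta$.
\end{proof}

\begin{remark}
In \cite[Theorem 3]{JFX}, the Gaussian error bounds are carried over to the three sparse matrices. We do not claim that statement, and its expectation bounds are false as written. Let $\mathbf{V}_A$ be a normalized Hadamard matrix whose first column $\mathbf{v}$ has entries summing to zero, and let $\mathbf{A}=\mathbf{vv}^\top$. Condition \eqref{eq:cond} holds, and all the bounds equal $0$. But with probability at least $(1-p)^{nl}$ all entries of the test matrix are equal. The sketch of $\mathbf{A}$ then vanishes and the error is $1$. A similar obstruction for discrete sketches is discussed in \cite{Yang}.
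\end{remark}

\section{Concluding Remark}\label{sec5}

The Gaussian limit of $\mathbf{U\Omega}$ and its rate both follow from one property: zero biasing moves a weighted Bernoulli sum by at most an amount that is independent of the sum. Exchanging this amount with an independent copy turns the density bound \eqref{eq:density} into a Kolmogorov bound. The rate has the same order as the one obtained by quoting the Berry--Esseen theorem, including its dependence on $p$. The numerical constants are larger than the best known ones, and we have not tried to optimize them.

\end{document}
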